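# The Planning Horizon at Which the Birthday Bound Breaks for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a random deterministic environment with $S$ states, a policy chosen without looking at the environment confines the agent to about $\sqrt S$ states. This birthday effect underlies the guarantees for unsupervised state aggregation. We ask how far ahead an agent must plan before its own optimisation changes the exponent $1/2$, and what the exponent then becomes.

We answer this for $A$ actions and independent Gaussian rewards. Let the horizon $H=1/(1-\gamma)$ be $S^{o(1)}$, with $H/\log_AS\to b$. The number of states an optimal agent visits and the number of recurrent states of its policy have the same exponent. It is $1/2$ if $b=0$ and $0$ if $b=\infty$. In between it is the smaller of two explicit quantities. The first is deterministic, lies strictly below $1/2$, and has a phase transition at $b=2/(1-\ln2)$. The second is set by the best short cycle in the environment and remains random as $S\to\infty$.

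The proof conditions on the optimal value function. The optimal policy is then generated by a reversible Markov chain, and the values themselves are as evenly spread as an independent sample.

**Keywords:** reinforcement learning, state aggregation, random mappings, discount factor, phase transition

## 1 Introduction

The PASA algorithm of Barker and Ras [1, 2] adapts a state aggregation by splitting the cells that the agent visits most. In a random, nearly deterministic environment it needs few cells, because a fixed policy has few recurrent states. Such a policy induces a uniform random mapping, for which both the length of a trajectory and the number of recurrent states have order $\sqrt S$ [3].

An optimal policy is not fixed in advance. It steers towards valuable states, so its trajectories should merge sooner, and more so as the discount factor $\gamma$ approaches one. Our aim is to determine this effect at the level of exponents. When $1/(1-\gamma)\sim b\log_AS$, we show that $1/2$ is replaced by

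$$
\alpha(b)=\begin{cases}\dfrac12-\dfrac{3\ln2-2}{4}\,b, & b\le \dfrac{2}{1-\ln 2},\\[2mm] b(\sinh\tau-\tau),\ \text{ where }\tau>0\text{ solves } e^\tau-1-\tau=2/b, & b\ge\dfrac{2}{1-\ln2},\end{cases}\tag{1}
$$

unless a short, highly rewarding cycle captures the agent first. We also find the exponent in that case, and its limiting distribution.

The closest work we know concerns the undiscounted problem on a complete graph with $n$ vertices and exponential weights. Mathieu and Wilson [4] showed that the best mean-weight cycle has bounded length with positive probability. Ding, Sun and Wilson [5] showed that otherwise its length has order $(\log n)^3$. These results and those on random mappings describe the two extremes of the horizon. We know of no earlier result on the passage between them.

Several of our tools are borrowed. Lemma 1 is a Kac–Rice type change of variables, and Mordant [6] has used an analogous exact density for dual potentials in the random assignment problem. Lemma 2 rests on Wilson's algorithm [7], and is a form of its extension to cycle-rooted forests by Kassel and Kenyon [8]. Other sources are credited where they are used. Section 2 constructs the Markov chain on which the analysis in Section 3 is based.

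## 2 The conditional chain

### 2.1 Formal setting

The states are $1,\dots,S$, and the number $A\ge2$ of actions is fixed. Action $a$ in state $s$ leads to a uniformly random state $f(s,a)$ and earns a standard normal reward $R(s,a)$. These variables are independent and are drawn once. The discount factor $\gamma\in[0,1)$ may depend on $S$. We assume throughout that

$$H=1/(1-\gamma)=S^{o(1)},\qquad H/\log_AS\to b\in[0,\infty].$$

The optimal values solve $V_s=\max_a\{R(s,a)+\gamma V_{f(s,a)}\}$, and $g(s)$ is the successor of $s$ under the optimal action. Let $T$ be the number of distinct states in the orbit $1,g(1),g(g(1)),\dots$. Let $C$ be the number of states on cycles of $g$.

A *circuit* is a simple cycle of arcs $s\to f(s,a)$, optimal or not. Let $U$ be the largest mean reward of a circuit reachable from state $1$. This is the optimal long-run average reward.

Put $v=\sqrt{2\ln A}$, $\ell=\ln S$ and $\Lambda=\lceil H\ell\rceil=S^{o(1)}$. Given $\epsilon>0$, call a circuit *rich* if its mean reward exceeds $v+\epsilon$. The expected number of circuits of length $k$ is at most $A^k/k$, so

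$$\mathrm E(\text{total length of rich circuits})\le\sum_{k\ge1}A^ke^{-k(v+\epsilon)^2/2}\le\sum_{k\geq 1}e^{-kv\epsilon}.\tag{2}$$

For a large constant $\bar u$, all circuit means therefore lie in $[-\bar u,\bar u]$ with probability as close to one as we wish. It suffices to work on this event for each fixed $\bar u>v$. We say a statement holds *w.h.p.* if the probability that it fails on this event tends to zero. For example, w.h.p. $|R(s,a)|\le2\sqrt\ell$ for all $s,a$, and then

$$|V_s|\le2H\sqrt\ell=o(\Lambda),\qquad V_s\ge V_{f(s,a)}-4\sqrt\ell .\tag{3}$$

Constants in $O(\cdot)$ and $\gtrsim$ may depend on $A,b,\bar u$ and a fixed $\epsilon$, except that those in $O(\epsilon)$ and $O(\sqrt\epsilon)$ do not depend on $\epsilon$.

### 2.2 Details of the chain

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Given $V$, define

$$Z(x)=\sum_t\varphi(x-\gamma V_t),\qquad F(x)=\frac1S\sum_t\Phi(x-\gamma V_t),\qquad K(s,t)=\frac{\varphi(V_s-\gamma V_t)}{Z(V_s)}.$$

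Then $K$ is a stochastic matrix, and $q=(F^A)'=AF^{A-1}Z/S$ is a probability density.

**Lemma 1.** The joint density of $(V,g)$ is

$$\prod_sq(V_s)\ \prod_sK(s,g(s))\prod_{\text{cycles }\omega\text{ of }g}(1-\gamma^{|\omega|}).$$

In particular, the density of $V$ is at most $\prod_sq(V_s)$.

*Proof.* Fix a policy and its successor map $g$, with transition matrix $P_g$. The rewards of its actions are $(\mathrm{Id}-\gamma P_g)V$, where $V$ is its value function. The Jacobian is $\det(\mathrm{Id}-\gamma P_g)=\prod_\omega(1-\gamma^{|\omega|})$.

The policy is optimal exactly when every unused action satisfies $R(s,a)+\gamma V_{f(s,a)}\le V_s$. Given $(V,g)$ these events are independent, each has probability $F(V_s)$, and ties have probability zero. Summing over the $A^S$ policies gives the Jacobian multiplied by $\prod_s AS^{-1}\varphi(V_s-\gamma V_{g(s)})F(V_s)^{A-1}$. ∎

Condition on $V$, and let $Y_0=s,Y_1,\dots$ be a Markov chain with matrix $K$. *Mark* each time independently with probability $1-\gamma$. Let $\sigma$ be the first time at which the chain occupies a state that it occupied at an earlier marked time. For a cycle $\omega$ of distinct states, let $K(\omega)$ be the product of $K$ along it.

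**Lemma 2.** Conditionally on $V$:

(a) The orbit of $s$ under $g$ can be coupled with the chain as follows. It has at most $\sigma$ states. If $s$ is recurrent, then $Y_i=s$ for some $1\le i\le\sigma$. If $i$ is marked and $Y_0,\dots,Y_i$ are distinct, then they all belong to the orbit.

(b) The events "$\omega$ is a cycle of $g$" have probability at least $(1-\gamma^{|\omega|})K(\omega)$, and are pairwise non-positively correlated.

*Proof.* (a) Give each state $t$ an independent arrow with law $K(t,\cdot)$, and flag it with probability $1-\gamma$. Condition on every cycle containing a flag. By Lemma 1 the arrows then have the law of $g$. Redirecting flagged states to an extra state $\partial$ produces the random spanning tree, rooted at $\partial$, of the chain $K$ killed with probability $1-\gamma$ per step. The arrows of flagged states remain independent of this tree.

By Wilson's theorem [7], the tree can be built from loop-erased runs of the killed chain, each stopped on reaching the tree built so far. The starting points may be chosen adaptively. Start at $s$, treat a marked time $i$ as a killing, use $Y_{i+1}$ as the arrow of $Y_i$, and restart from $Y_{i+1}$. The orbit closes at the first time the chain lands in the tree already built, which is no later than $\sigma$. All three claims follow.

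(b) For a set $B$ put $\mathcal G(B)=\det(\mathrm{Id}-\gamma K|_{B^c})/\det(\mathrm{Id}-\gamma K)$. The determinant is linear in each row, so Lemma 1 shows that $\omega$ is a cycle of $g$ with probability $(1-\gamma^{|\omega|})K(\omega)\mathcal G(\omega)$. Two disjoint cycles give the corresponding product with $\mathcal G(\omega\cup\omega')$. Distinct intersecting cycles cannot both occur.

By Cramer's rule, $\mathcal G(\{t_1,\dots,t_k\})$ is the product over $i$ of the expected number of visits to $t_i$ by the killed chain started at $t_i$ and stopped at $\{t_1,\dots,t_{i-1}\}$. Hence $\mathcal G\ge1$ and $\mathcal G(\omega\cup\omega')\le\mathcal G(\omega)\mathcal G(\omega')$. ∎

The chain is reversible. With $E(x)=\exp((1-\gamma^2)x^2/2-Hv^2)$, its conductances are

$$c(s,t)=\varphi(V_s-\gamma V_t)E(V_s)=\frac1{\sqrt{2\pi}}\exp\Big(-\frac\gamma2(V_s-V_t)^2+\frac{\gamma(V_s^2+V_t^2)}{2H}-Hv^2\Big).\tag{4}$$

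Its invariant measure is $c(s)=\sum_tc(s,t)=Z(V_s)E(V_s)$. We extend both notations to sets by summing. The Gaussian kernel is positive semidefinite, so $K$ is positive semidefinite on $L^2(c)$.

### 2.3 Some basic properties of the chain

Divide $[-\Lambda,\Lambda)$ into $N=2\Lambda^3$ *bins* of width $\Delta=\Lambda^{-2}$. We identify a bin $D$ with the set of states whose values lie in it, and write $|D|$ for their number. Moving $x$ or $y$ within a bin changes $\varphi(x-\gamma y)$, $\Phi(x-\gamma y)$ and $E(x)$ by a factor $1+O(1/\Lambda)$. The same therefore holds for $Z,F,K$ and $c$. In particular,

$$K(s,t)=(1+o(1))K(s,D)/|D|\quad\text{for }t\in D.\tag{5}$$

**Lemma 3.** Put $\lambda_D=S\int_Dq$. W.h.p., $\big||D|-\lambda_D\big|\le\lambda_D/\Lambda+\Lambda^9$ for every bin $D$.

*Proof.* If $q$ did not depend on $V$, Lemma 1 would reduce this to a statement about independent samples. We show that few densities $q$ need be considered, by matching moments of Gaussian mixtures as in [9].

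Let $k=\Lambda^3$. The *type* of $V\in[-\Lambda,\Lambda]^S$ is the list of moments $S^{-1}\sum_t(V_t/\Lambda)^j$, $j<k$, rounded down to multiples of $2^{-k}$. There are at most $e^{\Lambda^6}$ types.

For $|x|\le\Lambda$, the entire functions $\zeta\mapsto\varphi(x-\gamma\Lambda\zeta)$ and $\zeta\mapsto\Phi(x-\gamma\Lambda\zeta)$ are bounded by $e^{3\Lambda^2}$ on $|\zeta|\le2$. Their $j$th Taylor coefficients are thus at most $e^{3\Lambda^2}2^{-j}$ in modulus. So within a type, $Z(x)/S$ and $F(x)$ vary by at most $6e^{3\Lambda^2}2^{-k}$. Both are at least $e^{-3\Lambda^2}$. Hence $q(x)$ varies within a type by a factor $1+o(S^{-2})$.

Choose a representative of each type, with density $\tilde q$ and bin means $\tilde\lambda_D$. On that type the density of $V$ is at most $2\prod_s\tilde q(V_s)$. For $S$ independent samples from $\tilde q$, Bernstein's inequality bounds the probability that a bin count deviates by $\tilde\lambda_D/(2\Lambda)+\Lambda^9/2$ by $2e^{-\Lambda^7}$. Sum over bins and types. ∎

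By (5), each bin hosts its own birthday problem. The next two lemmas use this, and hold for every $V$ with entries in $[-\Lambda,\Lambda)$.

**Lemma 4.** Let $B$ be a union of bins whose expected hitting time from every state is at most $t_B$. Then $\mathrm E(T+C\mid V)\le S^{o(1)}(t_B+1)\sqrt{|B|}$.

*Proof.* For a nonempty bin $D$ let $k=\lceil\sqrt{|D|}\rceil$. Making $k$ marked visits to $D$ takes at most $Hk$ visits on average. If $\sigma$ has not occurred by then, the marked visits were to distinct states. By (5), each later visit then triggers $\sigma$ with probability at least $1/(2k)$.

The expected number of visits to $B$ at times $1,\dots,\sigma$ is therefore at most $N(H+2)\lceil\sqrt{|B|}\rceil$. The strong Markov property gives $\mathrm E_s\sigma\le S^{o(1)}(t_B+1)\sqrt{|B|}$ for every $s$, which bounds $T$. By Lemma 2(a) and (5), a state $s\in D$ is recurrent with probability at most $2\mathrm E_s\sigma/|D|$. Summing over $s$ bounds $C$. ∎

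**Lemma 5.** Let $D_1$ be the bin of state $1$. For a union of bins $W\supseteq D_1$ put

$$\Gamma(W)=c(W,W^c)+\max_{\emptyset\ne D\subseteq W}c(D)/\sqrt{|D|},$$

where $D$ ranges over bins, and let $n_0=\max_Wc(D_1)/\Gamma(W)$. For fixed $\epsilon>0$, $\min(T,C)\ge n_0S^{-3\epsilon}$ with conditional probability $1-o(1)$.

*Proof.* Take the maximising $W$ and write $\Gamma=\Gamma(W)$. We may assume $n_0\ge S^{3\epsilon}$. Put $n=\lfloor n_0S^{-\epsilon}\rfloor$.

Start the chain at $s\in D\subseteq W$ and put $\xi=(n+1)\Gamma/c(D)$. The rows of $K$ in $D$ agree up to a factor $1+o(1)$ and $c$ is invariant, so $\Pr_s(Y_i=t)\le2c(t)/c(D)$ for $i\ge1$. Up to time $n$, a bin $D'\subseteq W$ therefore receives more than $\xi^{1/3}\sqrt{|D'|}$ visits with probability at most $2\xi^{2/3}$. By (5), a repeat among that many visits has probability at most $\xi^{2/3}$. Leaving $W$ has probability at most $2\xi$. Thus

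$$\Pr\nolimits_s(Y_0,\dots,Y_n\text{ are not distinct})\le2\xi+3N\xi^{2/3}.\tag{6}$$

For $s=1$ this is $o(1)$. Since $n\gg H$, some time in $[n/2,n]$ is marked with probability $1-o(1)$. Lemma 2(a) then gives $T\ge n/2$.

For $C$, let $W'$ be the union of the bins $D\subseteq W$ with $c(D)\ge c(W)/\Lambda^4$. Then $c(W\setminus W')\le2c(W)/\Lambda$. The trace of a positive semidefinite operator is at least any of its Rayleigh quotients. Applying this to the restriction of $K^k$ to $W'$ and the constant function gives, for $1\le k\le n$,

$$\sum_{s\in W'}K^k(s,s)\ge\sum_{s\in W'}\frac{c(s)}{c(W')}K^k(s,W')\ge1-\frac{c(W\setminus W')+k\Gamma}{c(W')}=1-o(1).$$

On $W'$ we have $\xi\le2\Lambda^4S^{-\epsilon}$. By (6), and (5) for the last step, the closed walks with a repeat among $Y_0,\dots,Y_{k-1}$ contribute at most $2N\cdot S^{-2\epsilon/3+o(1)}=o(1)$ to the left side. Hence $\sum_{|\omega|=k}K(\omega)\ge1/(2k)$.

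By Lemma 2(b), the number of cycles of $g$ with length in $[nS^{-\epsilon},n]$ has mean tending to infinity and variance at most its mean. Chebyshev's inequality shows that such a cycle exists with probability $1-o(1)$. ∎

## 3 Result regarding the states visited by an optimal agent

It remains to find how many states there are at each value. Put $\kappa(u)=\sqrt{(u^2-v^2)_+}$, and for $u\ge v$ define

$$J(u)=\frac1{\ln A}\int_v^u(r+\kappa(r))\,dr,\qquad M(u)=\frac1{\ln A}\int_v^u(r-\kappa(r))\,dr,\qquad I=J-M.$$

All three are set to zero for $u<v$. They are nondecreasing and unbounded. With $u=v\cosh(\tau/2)$,

$$J=\tfrac12(e^\tau-1-\tau),\qquad M=\tfrac12(e^{-\tau}-1+\tau),\qquad I=\sinh\tau-\tau .$$

The derivative of $I-J/2$ in $\tau$ is $(e^\tau-1)(e^\tau-2)/(4e^\tau)$. So for $0<b<\infty$, (1) is equivalent to

$$\alpha(b)=\min\big\{bI(u)+\tfrac12(1-bJ(u)):u\ge v,\ bJ(u)\le1\big\}.\tag{7}$$

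The idea behind (7) is as follows. Typical values are close to $vH$. About $S^{1-bJ(u)}$ states have value near $uH$, and the agent meets one of them every $S^{bI(u)}$ steps. The first repeat occurs at the level whose birthday problem finishes first. Meanwhile a circuit of mean $U$ attracts about $S^{bM(U)-bM(u)}$ states at level $u$. For $0<b<\infty$ we accordingly define

$$z(u)=\max\{1-bJ(u),\ bM(U)-bM(u)\}.$$

We begin with some facts about the graph. Part (a) follows Karp's exploration argument [10].

**Lemma 6.** Fix $\epsilon>0$ and let $r=\lfloor\ell^{1/3}\rfloor$. W.h.p.:

(a) Each state is reachable either from all states or from at most $\ell^2$ states.

(b) From each state, at least $\Lambda^{14}$ states can be reached in $O(\ln\Lambda)$ steps.

(c) Each rich circuit reachable from state $1$ can be reached in at most $r$ steps from at least $(3/2)^r$ states.

Moreover, let $\rho\in(0,1)$ solve $\rho=e^{-A(1-\rho)}$. Then for $u>v$,

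$$\Pr(U\le u)\to\exp\Big(-\sum_{k\ge1}\frac{(1-\rho^k)A^k}{k}\,\Phi(-u\sqrt k)\Big).\tag{8}$$

*Proof.* (a) Explore the ancestors of a state one at a time. There are exactly $k$ of them with probability at most $\Pr(\mathrm{Bin}(S-1,p_k)=k-1)$, where $p_k=1-(1-k/S)^A$. This binomial has mean at least $k-1+k(S-k)/S$ and variance at most $A\min(k,S-k)$. Bernstein's inequality and a union bound exclude $\ell^2<k<S-\ell^2$.

The non-ancestors of a state form a set closed under all actions. A nonempty closed set of size at most $\ell^2$ exists with probability at most $\sum_{1\le j\le\ell^2}\binom Sj(j/S)^{2j}=o(1)$.

(b) A forward search to depth $O(\ln\Lambda)$ reveals $S^{o(1)}$ arcs. Two of them land on previously seen states with probability $S^{-2+o(1)}$. So w.h.p. every state has an action below which the search is a complete $A$-ary tree.

(c) By (2) it suffices to consider circuits of bounded length, and their expected number is bounded. Condition on finitely many disjoint such circuits. Their backward searches to depth $r$ have expected size $O(A^r)=S^{o(1)}$. With probability $1-o(1)$ they can therefore be coupled with independent Poisson$(A)$ branching processes, started from one individual per circuit state.

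By the Kesten–Stigum theorem, generation $j$ of such a process, divided by $A^j$, converges almost surely to a limit which is positive on survival. So, with probability $1-o(1)$, each search either ends with fewer than $\ell$ states or finds at least $(3/2)^r$. In the first case it misses state $1$ w.h.p., by symmetry. In the second case the circuit is reachable from state $1$, by (a). This proves (c).

For a circuit of length $k$ the second case has limiting probability $1-\rho^k$. Consider the number of circuits of bounded length and mean above $u$ for which it occurs. Overlapping circuits contribute $O(1/S)$ to each factorial moment, so the coupling shows that this number is asymptotically Poisson. Its mean is the corresponding partial sum in (8), and (2) controls the remaining lengths. ∎

Upper bounds on the number of valuable states come from a first moment with a varying exponential tilt, a standard device for inhomogeneous branching random walks [11].

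**Lemma 7.** W.h.p.:

(a) If $b>0$, then $\max_sV_s=O(H)$.

(b) If $b=0$, then $\sum_sE(V_s)\le S^{1+o(1)}$.

(c) If $0<b<\infty$, then $\#\{s:V_s\ge uH\}\le S^{z(u)_++o(1)}$, uniformly in $u$.

(d) If $b=\infty$ and $\min_sV_s>(v+\epsilon)H$ for a fixed $\epsilon>0$, then $T+C\le S^{o(1)}$.

*Proof.* Let $y=(v+\epsilon)H$. Along an orbit write $x_i$ for the values and $R_i=x_i-\gamma x_{i+1}$ for the rewards. Then $R_i-v-\epsilon=(x_i-y)-\gamma(x_{i+1}-y)$. Suppose $x_1,\dots,x_{k-1}\ge y$, and take positive weights with $\theta_i\ge\gamma\theta_{i-1}$. Summation by parts gives

$$\sum_{i<k}\theta_i(R_i-v-\epsilon)\ge\theta_0(x_0-y)-\gamma\theta_{k-1}(x_k-y).\tag{9}$$

On the other hand $A=e^{v^2/2}$, so for any fixed $k$ distinct arcs,

$$A^k\Pr\Big(\sum_{i<k}\theta_i(R_i-v-\epsilon)\ge d\Big)\le\exp\Big(-d+\sum_{i<k}\big[\tfrac12(\theta_i-v)^2-\epsilon\theta_i\big]\Big).\tag{10}$$

The mean value on a cycle of $g$ is $H$ times its mean reward. So an orbit starting above $y$ either *drops* to a value at most $y$ before repeating a state, or stays above $y$ and ends in a rich circuit.

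For orbits that first drop at step $k$, take $\theta_i=\max(\theta\gamma^i,v)$ with $\theta\ge v$. Summing (10) over $k$ and over starting states gives, for $x>y$,

$$\mathrm E\,\#\{s:V_s\ge x,\text{ the orbit of $s$ drops}\}\le O(S)\exp\Big(-\theta(x-y)+\tfrac12\sum_{i\ge0}(\theta\gamma^i-v)_+^2\Big).\tag{11}$$

(a) Take $\epsilon=\bar u-v$, so that no circuit is rich. Use (11) with $\theta=v$ and $x=y+2\ell/v$.

(b) Keep this $\epsilon$. For fixed $a>0$ take $x-y=a\sqrt{\ell/(1-\gamma^2)}$ and $\theta=(1-\gamma^2)(x-y)$. Since $H=o(\ell)$, we have $\theta\to\infty$ and $y=o(x)$. The right side of (11) is $O(S^{1-a^2/2})$. The same bound holds for the lower tail, because $-V_s$ is at most the optimal value for the rewards $-R$. Markov's inequality on a fine finite grid of $a\in(0,2]$ gives the claim.

(c) Put $\Psi(\theta,u)=\theta(u-v)-\frac12\int_v^\theta(r-v)^2\,dr/r$. For $u>v$ its critical points in $\theta$ are $u\pm\kappa(u)$. Differentiating the critical values in $u$ shows that

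$$\Psi(u+\kappa(u),u)=J(u)\ln A,\qquad\min_{0<\theta\le v}\Psi(\theta,u)=\Psi(u-\kappa(u),u)=M(u)\ln A.$$

Let $\epsilon$ be small, and fix $u\ge v+2\epsilon$. With $\theta=u+\kappa(u)$ and $x=uH$, a Riemann sum turns (11) into $S^{1-bJ(u)+O(\epsilon)}$.

Now consider orbits that do not drop. By (2), rich circuits have total length at most $\ln\ell$ w.h.p. Those not reachable from state $1$ have $S^{o(1)}$ ancestors, by Lemma 6(a). On a reachable rich cycle of $g$, (3) shows that all values are at most $(U+o(1))H$.

Fix $u'\geq v+\epsilon$ and let $\theta'=u'-\kappa(u')<v$. Consider an orbit with $x_0\ge uH$ that enters its cycle at step $k\geq1$, with $x_k\le u'H$. Apply (9) with $\theta_i=\min(\theta'\gamma^{i-k},v)$. For each state of a circuit, the expected number of simple paths of length $k$ that first meet the circuit there is at most $A^k$. Their rewards are independent of those of the circuit. By (2), (10) and a Riemann sum, the expected number of such orbits is at most

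$$e^{-\epsilon\theta'k}\exp\big(H[\Psi(\theta',u')-\Psi(\theta_0,u)+O(\epsilon)]\big)\le e^{-\epsilon\theta'k}S^{bM(u')-bM(u)+O(\epsilon)}.$$

Sum over $k$, and apply Markov's inequality on a finite $\epsilon$-grid of pairs $(u,u')$. Then choose $u'$ between $\max(U,v)+\epsilon$ and $\max(U,v)+2\epsilon$. Levels $u<v+2\epsilon$ are covered by the trivial bound $S$, and large $u$ by (a). Finally let $\epsilon\to0$.

(d) Every cycle of $g$ is rich, so (2) bounds $C$. If $T>k$, then (9) with $\theta_i=v$ and part (a) give a simple path from state $1$ whose weighted sum is at least $-O(H)$. By (10) this has probability at most $\exp(O(H)-\epsilon vk)$. Hence $T=O(H)$ w.h.p. ∎

Matching lower bounds come from Lemma 3. Define $m$ by $F(m)=1/(4A)$. In the integrals below, $u=x/H$ and $\kappa=\kappa(u)$.

**Lemma 8.** Let $b>0$ and fix $\epsilon>0$. W.h.p. $Z(m)\gtrsim S$, $\ m\ge(v-o(1))H$ and $\min_sV_s\ge m-o(H)$. Moreover, for all $m\le y\le y'$,

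$$Z(y)\gtrsim Z(y')\exp\Big(\int_y^{y'}(u-\kappa-\epsilon)\,dx\Big)\quad\text{if }Z(y')\ge\Lambda^{14},\tag{12}$$

$$Z(y')\gtrsim Z(y)\exp\Big(-\int_y^{y'}(u+\kappa+\epsilon)\,dx\Big)\quad\text{if }Z\ge\Lambda^{14}\text{ on }[y,y'].\tag{13}$$

*Proof.* *Tightness.* We use the argument of Dekking and Host [12]. Let $\bar V$ be the average value. The distribution $F$ has mean $\gamma\bar V$. By Lemma 3 and (3), $F^A$ has mean $\bar V+o(1)$. Hence, by Lemma 7(a),

$$0\le\int F(1-F)\le\int(F-F^A)=\bar V/H+o(1)=O(1).$$

It follows that $1-F(m+t)=O(1/t)$ and $m=\gamma\bar V+O(1)$, so $-o(H)\le m\le O(H)$.

Lemma 3 also gives, for $|x|\le\Lambda$,

$$Z(x)\ge(1-o(1))A\int_{-\Lambda}^{\Lambda}\varphi(x-\gamma y)F(y)^{A-1}Z(y)\,dy-\Lambda^{13}.\tag{14}$$

Here $AF^{A-1}Z=Sq$, and $q$ gives mass at least $1/2$ to $[m,m+O(1)]$. So $Z\gtrsim S$ on $[m,m+t]$ for every fixed $t$.

*A local estimate.* Fix an integer $k\geq1$ and a constant $w$, and let $t$ be a large constant depending on them. Suppose $y\ge m+t$, $Z(y)\ge\Lambda^{14}$ and $|d|\le w$. By Lemma 7(a), $u=y/H$ is bounded.

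Iterate (14) $k$ times, keeping only points within $t/2$ of $y$. There $F\ge1-O(1/t)$, and $\varphi(x-\gamma x')=(1+o(1))\varphi(x-x'+u)$ because $H\to\infty$. A $k$-step Gaussian bridge with bounded endpoints stays in $[-t/2,t/2]$ with probability tending to one as $t\to\infty$. So, with $\varphi_k$ the centred normal density of variance $k$,

$$Z(y+d)\ge\tfrac12A^k\int_{-1}^1\varphi_k(d+ku-r)Z(y+r)\,dr-O(A^k\Lambda^{13}).$$

Since $\varphi(a+r)+\varphi(a-r)\ge2e^{-r^2/2}\varphi(a)$, we have $\int_{-1}^1Z(y+r)\,dr\ge Z(y)$. The additive error is $o(Z(y))$. Therefore

$$\ln\frac{Z(y+d)}{Z(y)}\ge-ud-\frac{k(u^2-v^2)}2-\frac{d^2}{2k}-O\Big(1+\ln k+\frac{|d|}k\Big),\tag{15}$$

where the implied constant does not depend on $k$ or $w$.

Take $d=0$, $y=m+t$ and $k$ arbitrarily large. This gives $(m/H)^2\ge v^2-o(1)$, and so $m\ge(v-o(1))H$.

Next take $d=\pm w$ and $k=\lceil w/(\kappa(u)+\epsilon/2)\rceil$, which has finitely many possible values. For $w$ large, the right side of (15) is at least $-ud-(\kappa(u)+3\epsilon/4)w$. Chain such steps, using $k=1$ for a last step shorter than $w$, and using $Z\gtrsim S$ on $[m,m+t]$. This gives (13).

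It also gives (12). Indeed $u-\kappa(u)$ is bounded away from zero on the relevant range, and we may assume $\epsilon$ is small. So $Z$ increases with each full step to the left and stays above $\Lambda^{14}$.

*The lowest values.* Lemma 3 gives $\#\{s:V_s\le y-1\}\le2SF(y)^2+\Lambda^{13}$. With (3) this implies

$$F(y-5\sqrt\ell)\le2F(y)^2+2\Lambda^{13}/S.$$

Start from $F(m)\le1/8$ and iterate $O(\ln\ell)$ times. We find that at most $2\Lambda^{13}$ states have value below $m-O(\sqrt\ell\ln\ell)$. By Lemma 6(b), every state reaches a state outside this set in $O(\ln\Lambda)$ steps. By (3), $\min_sV_s\ge m-O(\sqrt\ell\ln\Lambda)=m-o(H)$. ∎

**Lemma 9.** Let $0<b<\infty$ and fix $\epsilon>0$. W.h.p. $Z(uH)\le S^{z(u)_++o(1)}$ for all $u$, and $Z(uH)\ge S^{z(u)-o(1)}$ for all $u\ge m/H$ with $z(u)\ge\epsilon$.

*Proof.* By (3), $Z(x)\le1+\#\{s:V_s\ge x-\ell^{2/3}\}$. The upper bound thus follows from Lemma 7(c).

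For the lower bound, let $x$ be the first point above $m$ with $Z(x)=\Lambda^{14}$. By (13), $Z(uH)\ge S^{1-bJ(u)-o(1)}$ for $uH\in[m,x]$. At the right endpoint this says $1-bJ(x/H)\le o(1)$. So the bound covers every $u\ge m/H$ with $1-bJ(u)\ge\epsilon$.

Now suppose $bM(U)-bM(u)\ge\epsilon$, so that $U$ exceeds $\max(u,v)$ by a positive constant. The values on the best reachable circuit average at least $UH$, and by (2) its length is at most $\ln\ell$. By Lemma 6(c) and (3), at least $(3/2)^r$ states have value at least $(U-o(1))H$. Since $\Lambda=O(\ell^2)$, one bin contains $\Lambda^{15}$ of them. So $Z(y')\ge\Lambda^{14}$ at some $y'\ge(U-o(1))H$, and (12) gives $Z(uH)\ge S^{bM(U)-bM(u)-o(1)}$. ∎

The last lemma bounds the time the chain needs to climb to a given value. Put $p(y)=Z(y)^2E(y)$.

**Lemma 10.** Let $b>0$. W.h.p., for every $x\ge m$ such that $Z\ge\Lambda^{14}$ on $[m,x]$,

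$$\mathrm E(T+C\mid V)\le S^{o(1)}\big(1+\#\{s:V_s\ge x-\Delta\}\big)^{1/2}\max_{m\le y\le y'\le x}\frac{p(y)}{p(y')}.$$

*Proof.* We apply Lemma 4. Let $B$ consist of the bins meeting $[x,\infty)$ and the bins with fewer than $\Lambda^{10}$ states. The latter hold $S^{o(1)}$ states in total. By Lemma 3, every bin that lies outside $B$ or meets $[m,x]$ satisfies

$$|D|=(1+o(1))\Delta AF^{A-1}Z,$$

with the functions evaluated anywhere in $D$.

Let $W_0$ be the union of the bins outside $B$ that lie below $m$. There $AF^{A-1}\le1/4$, so for every state $t$,

$$\sum_{s\in W_0}K(s,t)\le(\tfrac14+o(1))\int\varphi\le\tfrac12.$$

The chain therefore stays in $W_0$ for $k$ steps with probability at most $S2^{-k}$, and leaves it in expected time $O(\ell)$.

Now let $D$ be a bin outside $B$ containing a point $y'\in[m,x]$, and let $D^+$ be the next bin. Let $W$ consist of the states outside $B$ that lie in $D$ or in lower bins. Let $h(s)$ be the expected exit time from $W$, so $h=0$ off $W$. Multiply $h=1+Kh$ by $c$ and sum over $W$. Reversibility gives

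$$c(W)=\sum_{t\in W}h(t)\,c(t,W^c).$$

As $h$ varies by a factor $1+o(1)$ over $D$, we get $h\le2c(W)/c(D,D^+)$ on $D$.

Since $y'/H$ is bounded, $c(D,D^+)\gtrsim\Delta^2p(y')$. A bin containing a point $y\in[m,y']$ has $c$-mass $O(p(y))$. By Lemma 8 all values are positive, so the states below $m$ have total mass at most $S^2E(m)=O(p(m))$. Hence $h\le S^{o(1)}\max_{m\le y\le y'}p(y)/p(y')$ on $D$.

Each exit from such a set $W$ is into $B$ or into a higher bin. After leaving $W_0$, the chain thus reaches $B$ within $N$ exits. ∎

**Theorem 11.** Suppose $H=S^{o(1)}$ and $H/\log_AS\to b\in[0,\infty]$. Define

$$e^*=\begin{cases}1/2,&b=0,\\ \min\{\alpha(b),\ (1-bM(U))_+\},&0<b<\infty,\\0,&b=\infty.\end{cases}$$

Then $\log_ST-e^*\to0$ and $\log_SC-e^*\to0$ in probability. Here $\alpha$ is given by (1), and the limiting distribution of $e^*$ is determined by (8).

*Proof.* By Markov's inequality, $T+C\le\Lambda\,\mathrm E(T+C\mid V)$ w.h.p., so upper bounds on the conditional mean suffice.

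For lower bounds we use Lemma 5. The states are exchangeable and there are $2\Lambda^3$ bins, so $|D_1|\ge S/\Lambda^4$ w.h.p. For $b<\infty$, (4) then gives

$$c(D_1)\ge S^{2-o(1)}.\tag{16}$$

Here we use $H=o(\ell)$ if $b=0$, and $\min_sV_s\ge(v-o(1))H$ otherwise.

*The case $b=0$.* Lemma 4, with $B$ the whole state space, gives the upper bound. By the symmetry of (4) and Lemma 7(b), $c(t)\le\sum_sE(V_s)\le S^{1+o(1)}$ for all $t$. With $W$ the whole state space, $\Gamma(W)\le S^{3/2+o(1)}$. Together with (16) this gives the lower bound.

*The case $0<b<\infty$, upper bound.* Put $\eta=1-bM(U)$. Note that $z(u)=1-bJ(u)$ exactly when $bI(u)\le\eta$. For bounded $u\ge v-o(1)$,

$$E(uH)=S^{bJ(u)+bM(u)+o(1)}.$$

Since $Z(m)\gtrsim S$, Lemma 9 gives $z(m/H)\ge1-o(1)$. Take any $u$ with $\epsilon\le z(u)\le1-\epsilon$. As $z$ is nonincreasing, $uH>m$. For $u'\in[m/H,u]$, Lemma 9 gives $Z(u'H)\geq\Lambda^{14}$ and

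$$\log_Sp(u'H)=2-\eta+|bI(u')-\eta|+o(1).$$

The largest decrease of the right side over this interval is at most $\min\{bI(u),\eta_+\}+o(1)$. Lemmas 10 and 7(c) now give

$$\log_S(T+C)\le\min\{bI(u),\eta_+\}+\tfrac12z(u)+o(1).$$

Choosing $u$ with $z(u)=\epsilon$ gives the bound $\eta_++\epsilon$.

If $\alpha(b)<\eta$, let $u_*>v$ attain (7). Let $u$ be the smaller of $u_*$ and the solution of $1-bJ(u)=\epsilon$. Then $bI(u)\le\alpha(b)<\eta$, so $z(u)=1-bJ(u)$, which lies in $[\epsilon,1-\epsilon]$ for small $\epsilon$. This choice gives the bound $\alpha(b)+\epsilon$.

*The case $0<b<\infty$, lower bound.* We may assume $\eta\ge\epsilon$, since $T,C\ge1$. Let $u_1$ be the largest $u$ with $bJ(u)\le1$ and $bI(u)\le\eta$. One of these constraints is tight, so (7) gives $bI(u_1)\ge e^*$. For $u\le u_1$ we have $z(u)=1-bJ(u)\ge0$.

Let $W$ be the union of the bins lying below $u_1H$. As $u_1-v$ is bounded away from zero, Lemma 7(c) and $|D_1|\geq S/\Lambda^4$ show that $D_1\subseteq W$. A nonempty bin $D\subseteq W$ at value $uH$ has $u\geq v-o(1)$. By Lemmas 7(c) and 9,

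$$\log_S\frac{c(D)}{\sqrt{|D|}}\le\tfrac32(1-bJ(u))+bJ(u)+bM(u)+o(1)=2-bI(u)-\tfrac12(1-bJ(u))+o(1).$$

By (7) this is at most $2-\alpha(b)+o(1)$.

By the same lemmas, the states of $W$ with value within $\ell^{2/3}$ of $u_1H$ have total $c$-mass at most $S^{2-bI(u_1)+o(1)}$. The other states of $W$ contribute at most $S^{O(1)}e^{-\ell^{4/3}/3}=o(1)$ to $c(W,W^c)$. So $\Gamma(W)\le S^{2-e^*+o(1)}$, and (16) and Lemma 5 give the lower bound.

*The case $b=\infty$.* Fix a small $\epsilon$. If $m\ge(v+2\epsilon)H$, the result follows from Lemmas 8 and 7(d).

Otherwise let $x$ be the first point above $m$ with $Z(x)=\Lambda^{14}$. Since $Z(m)\le S$, (12) gives $x-m=O(\ell)=o(H)$. Hence $\kappa=O(\sqrt\epsilon)$ on $[m,x]$, and a second use of (12) gives $x-m\le3\ell/v$.

Also by (12), $Z=O(\Lambda^{14})$ on $[x,\infty)$. Lemma 3 then shows that only $S^{o(1)}$ states have value at least $x-\Delta$. Finally $(\ln E)'(y)=(1+\gamma)y/H$ and $\gamma\to1$, so (13) gives $p(y)/p(y')\le S^{O(\sqrt\epsilon)}$ for $m\le y\le y'\le x$. Lemma 10 yields $T+C\le S^{O(\sqrt\epsilon)}$, and $\epsilon$ is arbitrary. ∎

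For every $0<b<\infty$, (8) shows that each of the outcomes $e^*=\alpha(b)$, $\ 0<e^*<\alpha(b)$ and $e^*=0$ has positive limiting probability. The two branches of (1) correspond to the constraint in (7). For $b<2/(1-\ln2)\approx6.52$, the minimising level holds a positive power of $S$ states. For larger $b$ it holds only $S^{o(1)}$ states, and $S^{\alpha(b)}$ is the time needed to reach them. As $b\to\infty$, $\alpha(b)\sim4/(3\sqrt b)$.

## 4 Discussion

Among subpolynomial horizons, an optimal agent keeps the birthday exponent exactly when $1/(1-\gamma)=o(\log S)$. This includes every fixed discount factor. Once the horizon is much longer than $\log S$, the agent uses only $S^{o(1)}$ states.

This translates directly to state aggregation. Giving each recurrent state its own cell, which is how the guarantee in [1] is obtained, takes at least $C$ cells and at most $C\lceil\log_2S\rceil$ of the binary splits that PASA uses. For the optimal policy the number of cells needed to do so is therefore $S^{e^*+o(1)}$. The exponent is nonincreasing in $b$, so a longer horizon makes this representation cheaper. The statement concerns representing the optimal policy's values on its recurrent states. It does not address the cost of learning that policy.

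The Gaussian assumption is used for reversibility and in Lemma 3, and we have not proved an analogue for other reward distributions. The theorem also determines exponents only. It leaves open the finer behaviour of $T$ and $C$ when $H\gg\log S$, where one would expect them eventually to reach the polylogarithmic scale of [5].
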